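# The Worst-Case Block Length for Pseudo-Likelihood Estimation in State-Space Models with Two-Sided Density Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** The block pseudo-likelihood of a state-space model treats consecutive blocks of $L$ observations as independent. When the Fisher information per observation is $h$, the bound of Andrieu et al. [2012] guarantees a small relative loss of efficiency only if $L$ is at least of order $1/h$. We determine the worst case as $h\to0$ in their setting: stationary models whose transition and observation densities obey fixed upper and lower bounds and have bounded logarithmic derivatives. Over all such models with information at least $h$, the smallest relative efficiency is
$$\Big(1-(1+o(1))\frac{\log(1/h)}{L\,\log\log(1/h)}\Big)_+ ,$$
uniformly in $L$. The leading constant depends neither on the density bounds nor on the dimension of the parameter. The same critical block length governs identifiability. In an explicit example with binary observations, shorter blocks carry no information at all. By contrast, if the invariant distribution is only approximated, blocks of length of order $1/h$ can be necessary to control the bias.

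## 1. INTRODUCTION

We ask how long the blocks of a pseudo-likelihood must be when the observations say little about the parameter. For each $\theta\in\Theta\subset\mathbb R^d$, let $\{X_n\}$ be a stationary Markov chain on $\mathsf X$ with invariant density $\pi_\theta$. The observations $\{Y_n\}$ take values in $\mathsf Y$ and are independent given the chain, with
$$X_{n+1}|(X_n=x)\sim f_\theta(\cdot|x),\qquad Y_n|(X_n=x)\sim g_\theta(\cdot|x).$$
Both spaces are Polish, and densities are taken with respect to probability measures $\lambda$ and $\nu$. The data are generated under $\theta^*$. The following model will turn out to be asymptotically the worst one.

**Example 1.** *Delay line.* By the Rudin–Shapiro theorem [Rudin, 1959], there are signs $\varepsilon_j$ such that $|\sum_{j=0}^{r-1}\varepsilon_jz^j|\le5\sqrt r$ for all $r\ge1$ and $|z|=1$. Fix $r\ge1$ and $0<\epsilon\le1/8$. The state is $x=(u,\omega)$, where $u^{r+1}=1$ and $\omega^4=1$. The observation is $y=\pm1$, and $\lambda,\nu$ are uniform. Set
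$$b(u,u')=\frac u{5\sqrt r}\sum_{j=0}^{r-1}\varepsilon_j(u\bar u')^j,$$
$$f(x'|x)=1+2\epsilon\,\mathrm{Re}\big(\omega\, b(u,u')\,\bar\omega'\big),\qquad g_\theta(y|x)=1+2\epsilon y\,\mathrm{Re}\big(\omega(1+\theta u^r)\big),$$
with $\Theta=[-1,1]$ and $\theta^*=0$.

The block pseudo-likelihood goes back to Rydén [1994] and was used for on-line estimation by Andrieu and Doucet [2003]. Andrieu et al. [2012] bound its loss of efficiency and its bias, and Tadić and Doucet [2017] study the bias of a recursive version. These results concern a fixed model as $L$ grows. Douc [2005] shows that the limiting Fisher information is non-singular exactly when that of some finite block is, but gives no bound on the length of that block.

Bounds on the length are known in terms of the number of hidden states. Blackwell and Koopmans [1957] treat exact identifiability, and Sharan et al. [2018] treat prediction up to an additive error. For two states near independence, Abraham et al. [2023] bound the Kullback–Leibler rate by a multiple of the divergence of three observations. Here the state space is arbitrary, errors are relative, and the length is expressed through the information alone.

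Section 2 states the assumptions and results. Section 3 proves that, under two-sided density bounds, blocks a little longer than the critical length retain a definite share of the information. Section 4 solves Example 1 and derives the lower bounds.

## 2. PSEUDO-ML WITH LITTLE INFORMATION

### 2.1 Contrast functions and covariance matrices

Write $p_\theta$ for the stationary densities of the observations and $\mathbb E$ for expectation under $\theta^*$. The average log pseudo-likelihood and the average log-likelihood are
$$l_L(\theta)=L^{-1}\mathbb E\log p_\theta(Y_{1:L}),\qquad l(\theta)=\lim_{L\to\infty}l_L(\theta).$$
The corresponding contrasts are $K_L(\theta)=l_L(\theta^*)-l_L(\theta)$ and $K(\theta)=l(\theta^*)-l(\theta)$. Put $H=-\nabla^2l(\theta^*)$ and
$$H_L=\frac1L\mathrm{Var}\big(\nabla\log p_{\theta^*}(Y_{1:L})\big),\qquad G_L=\lim_{m\to\infty}\frac1{mL}\mathrm{Var}\Big(\sum_{i=0}^{m-1}\nabla\log p_{\theta^*}(Y_{iL+1:(i+1)L})\Big).$$
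The asymptotic covariances of the maximum likelihood (ML) estimator and of a consistent pseudo-ML estimator are
$$\Sigma=H^{-1},\qquad \Sigma_L=H_L^{-1}G_LH_L^{-1}.$$
As in Andrieu et al. [2012], our statements concern these matrices, and we do not reprove the central limit theorems. The relative efficiency $e_L$ is the smallest eigenvalue of $\Sigma^{1/2}\Sigma_L^{-1}\Sigma^{1/2}$, with $e_L=0$ if $H_L$ is singular.

### 2.2 Assumptions and results

**(A1)** $\Theta$ is compact and convex. The point $\theta^*$ is interior and is the unique maximiser of $l$. The function $l$ is twice continuously differentiable in the interior of $\Theta$, and $H$ is positive definite.

**(A2)** For a constant $A>1$, we have $A^{-1}\le f_\theta,g_\theta\le A$. The first two derivatives in $\theta$ of $\log f_\theta$ and $\log g_\theta$ are bounded in norm by $A$. They are continuous in $\theta$, uniformly in the other arguments.

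These are the conditions of Andrieu et al. [2012], with normalised reference measures and a single constant. We have added convexity, which matters only in Theorem 1. For small $h>0$ write
$$\Lambda=\log(1/h),\qquad \ell(h)=\frac{\Lambda}{\log\Lambda},\qquad \bar\ell(h)=\ell(h)\Big(1+C_0\frac{\log\log\Lambda}{\log\Lambda}\Big).$$
There are constants $C_0$ and $h_0>0$, depending only on $A$, for which the next three theorems hold.

**Theorem 1.** Assume (A1)–(A2) and let $h\le h_0$. If $\theta$ satisfies $K(\theta)\ge h\min(1,|\theta-\theta^*|^2)$, then for every $L\ge1$
$$K_L(\theta)\ge\Big(1-\frac{\bar\ell(h)}L\Big)K(\theta).$$

In particular, if the hypothesis holds for every $\theta$, then $\theta^*$ is the unique maximiser of $l_L$ as soon as $L>\bar\ell(h)$. The same length controls efficiency.

**Theorem 2.** Assume (A1)–(A2) and $H\succeq hI$, where $h\le h_0$. For every $L>\bar\ell(h)$, the matrices $H_L$ and $G_L$ are positive definite and
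$$\Sigma_L^{-1}\succeq\Big(1-\frac{\bar\ell(h)}L\Big)\Sigma^{-1}.$$

Since $\Sigma_L\succeq\Sigma$, this gives
$$|\Sigma_L-\Sigma|\le|H^{-1}|\,\frac{\bar\ell(h)}{L-\bar\ell(h)}.$$
Theorem 1 of Andrieu et al. [2012] gives a multiple of $|H^{-2}|(\log L)^2/L$ beyond an unspecified length $L_0$. Thus one factor $|H^{-1}|$ is replaced by less than its logarithm, the factor $(\log L)^2$ disappears, and $L_0$ is quantified. The next result shows that even the leading constant of $\bar\ell(h)$ cannot be lowered.

**Theorem 3.** Let $A>1$ and $h\le h_0$. For a suitable $\epsilon=\epsilon(A)$ and $r=\lceil\ell(h)\rceil$, Example 1 satisfies (A1)–(A2), $H\ge h$, and $K(\theta)\ge h\theta^2$ on $\Theta$. For $L\le r$, the law of $Y_{1:L}$ does not depend on $\theta$. For every $L$, we have $e_L=(1-r/L)_+$.

Taking the infimum over all models with (A1)–(A2) and $H\succeq hI$, we obtain, for every $L\ge1$,
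$$\Big(1-\frac{\bar\ell(h)}L\Big)_+\le\inf e_L\le\Big(1-\frac{\ell(h)}L\Big)_+ .$$
The obstruction for $L\le r$ applies to every criterion built from the law of $L$ consecutive observations, including overlapping blocks and conditional likelihoods. The result is asymptotic in $h$ for fixed $A$. It does not cover models, such as stochastic volatility, that violate (A2).

Suppose now that each block is started from a density $\mu$ in place of $\pi_\theta$, and let $l_L(\mu,\theta)$ be the resulting criterion. Theorem 2 of Andrieu et al. [2012] bounds the bias by a multiple of $|H^{-1}|/L$. Here the dependence on $H$ cannot be improved.

**Theorem 4.** For each $A>1$ there is $c_A>0$ with the following property. There are scalar models satisfying (A1)–(A2), with arbitrarily small $H$, and a fixed density $\mu$ with $1/2\le\mu/\pi_\theta\le3/2$, such that for every $L\ge1$ every maximiser $\theta$ of $l_L(\mu,\cdot)$ satisfies
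$$|\theta-\theta^*|\ge c_A\min\{1,(LH)^{-1}\}.$$

## 3. BLOCKS ABOVE THE CRITICAL LENGTH

The idea is the following. Information that is absent from short blocks must pass through a succession of nearly unobservable directions of the filter. A bounded transition density defines a Hilbert–Schmidt operator, so it cannot transmit many orthogonal directions well. Passing through $r$ of them should reduce the information to about $r^{-r}$, and $r^{-r}=h$ gives $r\sim\ell(h)$.

To make this precise we use an analogue of the observability Gramian of linear systems theory (see Moore [1981]). We split vectors at a moving spectral level, as in real interpolation [Bergh and Löfström, 1976].

Throughout, $C<\infty$ and $\rho\in(0,1)$ depend only on $A$ and may increase from line to line. We extend the process to negative times and put $\mathcal F_t=\sigma(Y_{\le t})$. Hilbert space and operator norms are written $\|\cdot\|$. For a random vector $\xi$, we write $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$ and $\|\xi\|_\infty=\operatorname{ess\,sup}\|\xi\|$.

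Fix $\theta\ne\theta^*$ and set
$$\tau=\min(1,|\theta-\theta^*|),\qquad \delta=\sqrt{K(\theta)}/\tau,\qquad \partial a=(a_\theta-a_{\theta^*})/\tau$$
for any parameter-dependent quantity $a$. A formula with no parameter subscript holds at both values. By (A2) and convexity, $\partial f$, $\partial g$, $\partial\log f$ and $\partial\log g$ are bounded by $C$.

### 3.1 The linearised filter

For a word $w\in\mathsf Y^n$, of length $|w|=n$, let $p(w|x)$ be the density of $Y_{1:n}$ given $X_0=x$. We use three standard consequences of (A2); see Douc et al. [2004].

- **(F1)** $p(w|x)\le A^2p(w|x')$. Hence conditioning on earlier observations changes the density of a word by a factor of at most $A^2$.
- **(F2)** The $n$-step transition density satisfies $|f^{(n)}(x'|x)/\pi(x')-1|\le C\rho^n$.
- **(F3)** Two filters with arbitrary initial laws are within $C\rho^n$ in total variation after the same $n$ observations.

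On $L^2(\lambda)$ define
$$F\psi=\int f(\cdot|x)\psi(x)\lambda(dx),\qquad T_y\psi=g(y|\cdot)F\psi,\qquad T_w=T_{w_n}\cdots T_{w_1}.$$
Write $\lambda(\psi)=\int\psi\,d\lambda$. The filter update of a density $\mu$ is $\Phi_w\mu=T_w\mu/\lambda(T_w\mu)$. Put $\pi_t=\Phi_{Y_{1:t}}\pi$, with $\pi_0=\pi$.

Let $v$ be a non-empty word, and let $\varphi_x$ be the filter density after $v$ when the initial state is $x$. Filter densities are bounded by $A^3$. So (F1) and (F3) give, for any density $\mu$,
$$\|T_v\psi-\lambda(T_v\psi)\Phi_v\mu\|=\Big\|\int\psi(x)p(v|x)(\varphi_x-\Phi_v\mu)\lambda(dx)\Big\|\le C\rho^{|v|}p(v)\|\psi\|.\tag{1}$$

Let $\mathsf E=\{\psi\in L^2(\lambda):\lambda(\psi)=0\}$. For $0\le t\le t'$ and $v=Y_{t+1:t'}$, define on $\mathsf E$
$$N_{t,t'}\psi=\frac{T_v\psi-\lambda(T_v\psi)\pi_{t'}}{p(v|Y_{1:t})}.$$
Substitution shows that $N_{t',t''}N_{t,t'}=N_{t,t''}$.

We encode a pair $(\psi_{\theta^*},\psi_\theta)$ as the vector $\xi=(\psi_{\theta^*},\partial\psi)\in\mathsf E\oplus\mathsf E$. Let $M_{t,t'}\xi$ be the encoding of $N_{t,t'}\psi$. The operators $M_{t,t'}$ are linear, are $\mathcal F_{t'}$-measurable, and compose in the same way.

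**Lemma 1.** There is a non-random operator $\mathbf F$, with Hilbert–Schmidt norm at most $C$, such that
$$\|M_{t,t'}\|\le C\rho^{t'-t},\qquad\|M_{t,t+1}\xi\|\le\|\mathbf F\xi\|.$$

*Proof.* Invariance gives $\partial\pi=\sum_{n\ge0}F_\theta^n(\partial F)\pi_{\theta^*}$. Since $(\partial F)\pi_{\theta^*}\in\mathsf E$, (F2) yields $\|\partial\pi\|\le C$.

Taking $\psi=\mu'-\mu$ in (1) shows that $\Phi_v$ is $C\rho^{|v|}$-Lipschitz on densities. Changing the parameter in a single update moves the filter by at most $C\tau$. Changing it in one update at a time and summing gives $\|\partial\pi_t\|\le C$.

It follows that $N_{t,t+1}=J_tF$, where $\|J_t\|$ and $\|\partial J_t\|$ are at most $C$. The product rule
$$\partial(ab)=a_\theta\,\partial b+(\partial a)\,b_{\theta^*}$$
then gives the second claim with $\mathbf F\xi=C\big(F_{\theta^*}\psi_{\theta^*},(\partial F)\psi_{\theta^*},F_\theta\partial\psi\big)$. The three kernels are bounded and $\lambda$ is a probability measure, so the Hilbert–Schmidt norm is at most $C$.

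Finally, (1) gives $\|N_{t,t'}\|\le C\rho^{t'-t}$. Applying the product rule to the one-step factors gives $\|\partial N_{t,t'}\|\le C(t'-t)\rho^{t'-t}$. Increasing $\rho$ proves the first claim. ∎

The effect of $\psi$ on a future word is measured by
$$z_\psi(w)=\lambda(T_w\psi)/p(w),\qquad Z_\xi(w)=\partial\big(z_\psi(w)\big).$$
The ratio $p(w|x)/p(w)$ is bounded, and $|\partial\log p(w|x)|+|\partial\log p(w)|\le C|w|$. Hence
$$|z_\psi(w)|\le C\|\psi\|,\qquad|Z_\xi(w)|\le C|w|\,\|\xi\|.\tag{2}$$

We follow the influence of the single observation $Y_0$. Put $\psi_0=\Phi_{Y_0}\pi-\pi$ and $\psi_t=N_{0,t}\psi_0$, and let $\xi_t$ encode $\psi_t$. Then $\xi_{t'}=M_{t,t'}\xi_t$ and $\|\xi_t\|\le C\rho^t$. For $w=Y_{t+1:t+n}$, the definitions give
$$z_{\psi_t}(w)=\gamma(R-1),\qquad\gamma=\frac{p(Y_{1:t}|Y_0)\,p(w|Y_{1:t})}{p(Y_{1:t})\,p(w)},\qquad R=\frac{p(w|Y_{0:t})}{p(w|Y_{1:t})}.\tag{3}$$
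By (F1), $\gamma$ and $R$ lie in $[C^{-1},C]$.

Write
$$S_{a:b}=\partial\log p(Y_{a:b}),\qquad s_t^a=\partial\log p(Y_t|Y_{a:t-1}),\qquad d_t=s_{t+1}^0-s_{t+1}^1.$$
For $n=1$ we have $d_t=\partial\log R$. Applying the product rule to $R-1=\gamma^{-1}z_{\psi_t}(w)$ gives
$$|d_t|\le C|Z_{\xi_t}(Y_{t+1})|+C\rho^t|\partial\log\gamma|.\tag{4}$$
Since $|\partial\log\gamma|\le C(t+1)$, this and (2) imply $|d_t|\le C\rho^t$.

Each difference $s_t^{a-1}-s_t^a$ is a time shift of $d_{t-a}$. Therefore $s_t=\lim_{a\to-\infty}s_t^a$ exists and is bounded by $C$, and
$$|s_t-s_t^1|\le C\rho^t,\qquad\|s_t-s_t^1\|_2\le\sum_{j\ge t-1}\|d_j\|_2.\tag{5}$$

### 3.2 Bounds proportional to the information

The estimates so far do not become small with $\delta$. The next lemma supplies estimates that do.

Let $\phi(s)=e^s-1-s$. The variables $e^{\tau s_t}$ and $e^{\tau s_t^1}$ are predictive likelihood ratios. They have conditional mean one given $\mathcal F_{t-1}$ and $Y_{1:t-1}$ respectively. Dropping the argument $\theta$, we thus have
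$$K=-\tau\mathbb Es_0=\mathbb E\phi(\tau s_0),\qquad nK_n=\sum_{t=1}^n\mathbb E\phi(\tau s_t^1).\tag{6}$$
The arguments of $\phi$ lie in $[-2\log A,2\log A]$. On this interval $\phi(s)$ is comparable to $s^2$, and $\sqrt\phi$ is Lipschitz.

**Lemma 2.** For all $n\ge1$, we have $\|s_n^1\|_2\le C\sqrt n\,\delta$, $\|S_{1:n}\|_2\le Cn\delta$, and
$$\Big|e^{-\tau S_{1:n}}\,\mathbb E\big[e^{\tau(s_1+\dots+s_n)}\,\big|\,Y_{1:n}\big]-1\Big|\le C\tau\delta.\tag{7}$$

*Proof.* For $a\le0$, let $p_\theta(w|Y_{\le a})$ be the density of $Y_{1:n}$ predicted by the model $\theta$ from the observations up to time $a$. Put $Q_a(w)=\mathbb E\,p_\theta(w|Y_{\le a})$. Then $Q_{a-1}(w)=\mathbb E[e^{\tau s_a}p_\theta(w|Y_{\le a})]$, so
$$Q_{a-1}(w)-Q_a(w)=\mathbb E\big[(e^{\tau s_a}-1)\big(p_\theta(w|Y_{\le a})-p_\theta(w)\big)\big].$$
The first factor has $L^2$ norm at most $C\sqrt K$, by (6). The second is at most $C\rho^{|a|}p_\theta(w)$ in modulus, by (F1)–(F2). As $Q_a\to p_\theta$ when $a\to-\infty$, summation gives
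$$|Q_0/p_\theta-1|\le C\sqrt K.$$
This is (7), because Bayes' formula gives $(Q_0/p_{\theta^*})(Y_{1:n})=\mathbb E[e^{\tau(s_1+\dots+s_n)}|Y_{1:n}]$.

The same formula and Jensen's inequality give $\mathbb E\log(p_{\theta^*}/Q_0)\le nK$. Using $\log x\le x-1$ and then Pinsker's inequality,
$$nK_n\le nK+\int(p_{\theta^*}-p_\theta)(Q_0/p_\theta-1)\,d\nu^n\le nK+C\sqrt{K\cdot nK_n}.$$
Hence $K_n\le CK$. By (6), $\sum_{t=1}^n\|s_t^1\|_2^2\le Cn\delta^2$, which implies the two remaining bounds. ∎

From now on let $\delta^2\ge h$, with $h$ sufficiently small in terms of $A$. Put $n_0=\lceil\Lambda^2\rceil$ and $B=\Lambda^4$. Define a non-random positive semidefinite operator $O$ on $\mathsf E\oplus\mathsf E$ by
$$\|O\xi\|^2=\sum_{n\ge1}e^{-n/n_0}q_n(\xi),\qquad q_n(\xi)=\int_{\mathsf Y^n}Z_\xi(w)^2p_{\theta^*}(w)\,\nu^n(dw).$$
If $\xi$ is $\mathcal F_t$-measurable, then (F1) gives
$$A^{-2}\,\mathbb Eq_n(\xi)\le\mathbb EZ_\xi(Y_{t+1:t+n})^2\le A^2\,\mathbb Eq_n(\xi).\tag{8}$$

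**Lemma 3.** We have $\|O\|\le B$, and $\|O\xi_t\|_2\le B\delta$ for $0\le t\le n_0$. For $0\le t\le t'\le n_0$ and every bounded $\mathcal F_t$-measurable $\xi$,
$$\|OM_{t,t'}\xi\|_2\le B\big(\|O\xi\|_2+\delta\|\xi\|_\infty\big).\tag{9}$$

*Proof.* We prove all three bounds with $Cn_0^{3/2}$ in place of $B$, which suffices for small $h$. The first follows from (2).

Suppose that $\alpha\le C$ is a product of a bounded number of factors $p(Y_{a:b})^{\pm1}$, with blocks of length at most $j$. Then Lemma 2 and stationarity give
$$\|\partial\alpha\|_2\le C\|\partial\log\alpha\|_2\le Cj\delta.\tag{10}$$
Apply this to $\gamma R$ and $\gamma$ in (3). With (8), it gives $\mathbb Eq_n(\xi_t)\le C(t+n)^2\delta^2$. Summation proves the second bound.

For the third, we may assume $t<t'$. Let $v=Y_{t+1:t'}$ and $w=Y_{t'+1:t'+n}$. The definition of $N_{t,t'}$ gives
$$z_{N_{t,t'}\psi}(w)=\alpha z_\psi(vw)-\beta z_\psi(v),\qquad\alpha=\frac{p(vw)}{p(v|Y_{1:t})p(w)},\quad\beta=\frac{p(v)p(w|Y_{1:t'})}{p(v|Y_{1:t})p(w)}.$$
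Both coefficients are bounded, by (F1). The product rule, (2), (8) and (10) yield
$$\mathbb Eq_n(M_{t,t'}\xi)\le C\big(\mathbb Eq_{n+t'-t}(\xi)+\mathbb Eq_{t'-t}(\xi)+(t'+n)^2\delta^2\|\xi\|_\infty^2\big).$$
Multiply by $e^{-n/n_0}$ and sum over $n$. As $t'\le n_0$, the result is at most $Cn_0\|O\xi\|_2^2+Cn_0^3\delta^2\|\xi\|_\infty^2$. ∎

### 3.3 How far back the information reaches

**Proposition 1.** For sufficiently small $h$ there is an integer
$$r(h)=\ell(h)\big(1+O(\log\log\Lambda/\log\Lambda)\big),$$
depending only on $A$ and $h$, such that $\delta^2\ge h$ implies
$$\sum_{t>r(h)}\|s_t-s_t^1\|_2\le\delta.$$

*Proof.* Put $W=\Lambda^{10}$ and $V=\sqrt\Lambda/(\log\Lambda)^2$, so that $1<V\le W$. By Lemma 1 there is a positive integer $k\le C\log\Lambda$ such that $\|M_{t,t+k}\|\le1/(2W^3)$ for all $t$, and $\|\xi_t\|\le1/W$ for all $t\ge k$. Write $P(a,b]$ and $P[0,b]$ for the spectral projections of $O$ on these intervals.

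*Step 1: a deterministic schedule.* Start from the time $t_0=k$ and the level $\sigma_0=\delta$. While $\sigma_i<B$, make one of two moves.

- If $\|\mathbf FP(\sigma_i,W^3\sigma_i]\|\le1/(2V)$, make a *fast* move: $t_{i+1}=t_i+1$ and $\sigma_{i+1}=V\sigma_i$.
- Otherwise make a *slow* move: $t_{i+1}=t_i+k$ and $\sigma_{i+1}=W^3\sigma_i$.

Stop at the first index $i_*$ with $\sigma_{i_*}\ge B$. For either type of move,
$$\|M_{t_i,t_{i+1}}P(\sigma_i,W^2\sigma_{i+1}]\|\le\frac{\sigma_i}{2\sigma_{i+1}}.\tag{11}$$
For a fast move this follows from Lemma 1 and $V\le W$. For a slow move it follows from the choice of $k$.

The intervals $(\sigma_i,W^3\sigma_i]$ of the slow moves are disjoint. Each contributes more than $1/(4V^2)$ to the squared Hilbert–Schmidt norm of $\mathbf F$. There are therefore at most $CV^2$ slow moves. There are at most $1+\log(B/\sqrt h)/\log V$ fast moves. Consequently
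$$t_{i_*}\le k(1+CV^2)+1+\frac{\Lambda/2+4\log\Lambda}{\frac12\log\Lambda-2\log\log\Lambda}\le\ell(h)\Big(1+C\frac{\log\log\Lambda}{\log\Lambda}\Big).$$
Let $r=r(h)$ be the ceiling of the last expression. Then $i_*+1\le r\le\Lambda$.

*Step 2: removing what cannot be observed.* We construct $\mathcal F_{t_i}$-measurable vectors $a_i$ for $0\le i\le i_*$. With $b_i=P[0,\sigma_i]a_i$, they will satisfy
$$\|a_i\|_\infty\le1/W,\qquad\sigma_i\|a_i\|_2\le\delta/W,\tag{12}$$
and, pointwise for every $t\ge t_i$,
$$\|O(\xi_t-M_{t_i,t}a_i)\|\le\sum_{j<i}\|OM_{t_j,t}b_j\|.\tag{13}$$
Take $a_0=\xi_{t_0}$, and suppose that $a_0,\dots,a_i$ have been constructed.

For $j\le i$, (12) gives $\|Ob_j\|_2\le\delta/W$ and $\|b_j\|_\infty\le1/W$. By (9),
$$\|OM_{t_j,t}b_j\|_2\le2B\delta/W\qquad(t_j\le t\le n_0).\tag{14}$$
Each removed piece incurs the factor $B$ only once. Taking $t=t_i$ in (13) and using Lemma 3,
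$$\|Oa_i\|_2\le B\delta+2iB\delta/W\le2B\delta.$$

If $i<i_*$, put $a'=M_{t_i,t_{i+1}}(a_i-b_i)$. Split $a_i-b_i$ at the spectral level $W^2\sigma_{i+1}$. The lower part is controlled by (11) and (12). The upper part has $L^2$ norm at most $2B\delta/(W^2\sigma_{i+1})$. Therefore
$$\sigma_{i+1}\|a'\|_2\le\frac\delta{2W}+\frac{CB\delta}{W^2}\le\frac\delta W.$$
Set $a_{i+1}=a'$ on the event $\{\|a'\|\le1/W\}$, and $a_{i+1}=\xi_{t_{i+1}}$ on its complement. In both cases $\|a_{i+1}\|\le\min(\|a'\|,1/W)$, which proves (12) for $i+1$.

On the complement, the left side of (13) for $i+1$ is zero. On the event itself,
$$\xi_t-M_{t_{i+1},t}a_{i+1}=(\xi_t-M_{t_i,t}a_i)+M_{t_i,t}b_i.$$
So (13) also holds for $i+1$.

*Step 3: conclusion.* Since $\sigma_{i_*}\ge B\ge\|O\|$, we have $a_{i_*}=b_{i_*}$. By (13) and (14),
$$\|O\xi_t\|_2\le2(i_*+1)B\delta/W\le2\Lambda^{-5}\delta\qquad(r\le t\le n_0).$$
For these $t$, (4), (8) and (10) give $\|d_t\|_2\le C(\Lambda^{-5}+\rho^t)\delta$. For $t>n_0$ we use $|d_t|\le C\rho^t$. By (5),
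$$\sum_{t>r}\|s_t-s_t^1\|_2\le\sum_{t\ge r}t\|d_t\|_2\le C(\Lambda^{-1}+\rho^r)\delta+C\rho^{\Lambda^2}.$$
This is at most $\delta$ for small $h$, because $\delta\ge e^{-\Lambda/2}$. ∎

### 3.4 Identifiability and efficiency

*Proof of Theorem 1.* The case $\theta=\theta^*$ is trivial. Otherwise the hypothesis says that $\delta^2\ge h$. Since $\sqrt\phi$ is Lipschitz, (6) gives
$$\big(\mathbb E\phi(\tau s_t^1)\big)^{1/2}\ge\sqrt K-C\tau\|s_t-s_t^1\|_2.$$
Hence $\mathbb E\phi(\tau s_t^1)\ge K-C\tau\sqrt K\,\|s_t-s_t^1\|_2$. Sum this over $r(h)<t\le L$, and discard the other terms of (6), which are non-negative. Proposition 1 gives $LK_L\ge(L-r(h)-C)K$. The theorem follows for $C_0$ large enough. ∎

*Proof of Theorem 2.* Fix a unit vector $\eta$ and put $\kappa^2=\eta^{\mathsf T}H\eta\ge h$. Take $\theta=\theta^*+\tau\eta$ and let $\tau\downarrow0$. Then $\delta^2\to\kappa^2/2$, so Proposition 1 eventually applies with $r=r(h/4)$.

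The stationary densities are differentiable in $\theta$ [Douc, 2005]. Thus $S_{a:b}$ and $s_t^a$ converge boundedly to the corresponding directional scores. The variables $s_t$ also converge boundedly, by the uniform bound in (5). We keep the same symbols for the limits.

In the limit, the conditional means of the likelihood ratios show that $\{s_t\}$ is a stationary martingale difference sequence and that $\mathbb E[s_t^1|Y_{1:t-1}]=0$. By (6), $\mathbb Es_t^2=\kappa^2$. By (5), $|S_{1:n}-\sum_{t=1}^ns_t|\le C$. Lemma 2 and Proposition 1 become
$$\|s_t^1\|_2\le C\sqrt t\,\kappa,\qquad\Big|S_{1:n}-\mathbb E\Big[\sum_{t=1}^ns_t\,\Big|\,Y_{1:n}\Big]\Big|\le C\kappa,\qquad\sum_{t>r}\|s_t-s_t^1\|_2\le\kappa.\tag{15}$$

Let $L>r$, and define the error made on block $i$ by
$$D_i=\sum_{t=iL+1}^{(i+1)L}s_t-S_{iL+1:(i+1)L}.$$
Write $D_0=\big(\sum_{t=1}^rs_t-S_{1:r}\big)+\sum_{t=r+1}^L(s_t-s_t^1)$. Subtracting a conditional expectation does not increase an $L^2$ norm, so (15) gives
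$$\|D_0\|_2\le(\sqrt r+C)\kappa.$$

To bound the correlations between blocks, put $\chi(x)=\mathbb E[S_{1:L}|X_0=x]$ and $\Gamma_t=p_{\theta^*}(Y_{1:t}|x)/p_{\theta^*}(Y_{1:t})$, with $\Gamma_0=1$. By (F1) and (F3), $|\Gamma_t-\Gamma_{t-1}|\le C\rho^t$. Therefore
$$|\chi(x)|=\Big|\sum_{t=1}^L\mathbb E[s_t^1(\Gamma_t-\Gamma_{t-1})]\Big|\le C\kappa.$$
Also $\mathbb E\chi(X_0)=0$. Since $D_0$ is $\mathcal F_L$-measurable, the martingale property and (F2) give, for $i\ge1$,
$$|\mathbb ED_0D_i|=|\mathbb E[D_0\chi(X_{iL})]|\le C\rho^{i-1}\kappa\|D_0\|_2.$$
It follows that
$$\lim_{m\to\infty}\frac1m\mathbb E\Big(\sum_{i=0}^{m-1}D_i\Big)^2\le(r+C\sqrt r)\kappa^2\le\bar\ell(h)\kappa^2,\tag{16}$$
where $C_0$ is chosen so that $\bar\ell(h)\ge r+C\sqrt r$.

Up to a bounded term, $\sum_{i<m}D_i$ is the full score $S_{1:mL}$ minus the sum of the block scores. Each block score is the conditional expectation of the full score given that block. The covariance between the full score and the sum of block scores is therefore $mL\,\eta^{\mathsf T}H_L\eta$, and the limit in (16) equals $L\,\eta^{\mathsf T}(H-2H_L+G_L)\eta$. As $\eta$ is arbitrary,
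$$2H_L-G_L\succeq(1-\bar\ell(h)/L)H.$$

For $L>\bar\ell(h)$ this forces $H_L\succ0$. The Cauchy–Schwarz inequality gives $(\eta^{\mathsf T}H_L\eta)^2\le\kappa^2\,\eta^{\mathsf T}G_L\eta$, so $G_L\succ0$ as well. Finally, expanding $(H_L-G_L)G_L^{-1}(H_L-G_L)\succeq0$ gives $\Sigma_L^{-1}\succeq2H_L-G_L$. ∎

## 4. APPLICATION TO THE DELAY LINE

### 4.1 The likelihood

In Example 1 the transition density is doubly stochastic, so $\pi_\theta=1$. Condition (A2) holds for all $r$ once $\epsilon$ is small in terms of $A$.

Consider complex functions of $u$, with the inner product of the uniform measure. The functions $1,u,\dots,u^r$ are orthonormal. The integral operator $U$ with kernel $b$ satisfies
$$Uu^j=\frac{\varepsilon_j}{5\sqrt r}u^{j+1}\quad(0\le j<r),\qquad Uu^r=0.$$
Put $a=1+\theta u^r$. For $j\ge1$, the inner product $\langle U^ja,a\rangle$ vanishes unless $j=r$, in which case it equals $\theta\,\varepsilon_0\cdots\varepsilon_{r-1}(25r)^{-r/2}$. Set
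$$c=2\epsilon^{r+2}\,\varepsilon_0\cdots\varepsilon_{r-1}\,(25r)^{-r/2}.$$

**Lemma 4.** For $n\le r$, we have $p_\theta(y_{1:n})=1$. For $n>r$,
$$p_\theta(y_{1:n})=p_\theta(y_{2:n})+c\theta\,y_1y_{r+1}\,p_\theta(y_{r+2:n}),\tag{17}$$
where the empty word has density one.

*Proof.* Write $[\psi](u,\omega)=2\,\mathrm{Re}(\omega\psi(u))$, so that $g_\theta(y|\cdot)=1+\epsilon y[a]$. Let $\mathcal P$ be the transition operator acting on functions. Since $\omega$, $\omega^2$ and $\omega^3$ have mean zero,
$$\mathcal P1=1,\qquad\mathcal P[\psi]=\epsilon[U\psi],\qquad\mathcal P([a][\psi])=2\,\mathrm{Re}\langle\psi,a\rangle.$$
By backward induction, the density of $y_{t+1:n}$ given $X_t$ has the form $p_t+[\psi_t]$, where $p_t=p_\theta(y_{t+1:n})$. Indeed $p_n=1$, $\psi_n=0$, and
$$p_{t-1}=p_t+2\epsilon y_t\,\mathrm{Re}\langle\psi_t,a\rangle,\qquad\psi_{t-1}=\epsilon U\psi_t+\epsilon^2y_tp_tUa.$$
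The second recursion gives $\psi_t=\sum_{j=1}^{n-t}\epsilon^{j+1}y_{t+j}p_{t+j}U^ja$. On substitution in the first, only the term $j=r$ can survive. ∎

### 4.2 The loss of efficiency

*Proof of Theorem 3.* Lemma 4 gives the assertion for $L\le r$. It also shows that at $\theta^*=0$ the observations are independent uniform signs, with score
$$\nabla\log p_0(Y_{1:n})=c\sum_{t=1}^{n-r}Y_tY_{t+r}.$$
The summands are orthonormal and distinct blocks are independent. Thus $H_L=G_L=c^2(1-r/L)_+$.

We next check (A1). Use (17) to extend $p_\theta$ to complex $|\theta|\le2$. For $n>r$,
$$\frac{p_\theta(y_{1:n})}{p_\theta(y_{2:n})}=1+y_1\zeta,\qquad\zeta=c\theta y_{r+1}\frac{p_\theta(y_{r+2:n})}{p_\theta(y_{2:n})}.$$
We claim that all these ratios lie within $4|c|$ of one. They equal one for $n\le r$. Since $8r|c|\le1$, a product of $r$ such ratios has modulus in $[1/2,2]$. Induction on $n$ therefore gives
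$$|c\theta|/2\le|\zeta|\le2|c\theta|\le4|c|,$$
which proves the claim.

The functions $l_n$ are consequently analytic and uniformly bounded on $|\theta|<2$, and they converge on $[-1,1]$. By Vitali's theorem, $l$ is analytic and $H=\lim_nH_n=c^2$. This proves that $e_L=(1-r/L)_+$.

For real $\theta\in\Theta$, the variable $\zeta$ does not involve $Y_1$. Hence
$$\mathbb E\log(1+Y_1\zeta)=\tfrac12\mathbb E\log(1-\zeta^2)\in[-4c^2\theta^2,\,-c^2\theta^2/8].$$
Summing over $n$ gives
$$K(\theta)\ge c^2\theta^2/8,\qquad0\le K_L(\theta)\le4c^2\theta^2.\tag{18}$$
In particular (A1) holds.

Finally, for $r=\lceil\ell(h)\rceil$,
$$\log(8/c^2)=r\log r+O(r)=\Lambda-(1+o(1))\,\ell(h)\log\log\Lambda.$$
For small $h$ this is at most $\Lambda$. So $H\ge h$ and $K(\theta)\ge h\theta^2$. ∎

### 4.3 The bias from an approximate initial distribution

*Proof of Theorem 4.* Add an independent component to Example 1. Its hidden states $X_n'$ are independent uniform signs. Its observations are signs $Y_n'$ with conditional density $1+\epsilon(1-\theta)y'x'$.

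Under stationarity, the $Y_n'$ are independent and uniform for every $\theta$. Thus $K_L$, $K$ and $H=c^2$ are unchanged, and (A1)–(A2) hold for small $\epsilon$. Moreover $H\to0$ as $r\to\infty$.

Take $\mu=1+x'/2$. This changes only the fitted law of the first $Y'$ in each block, so
$$L\,l_L(\mu,\theta)=\varphi(\theta)-LK_L(\theta),\qquad\varphi(\theta)=\tfrac12\log\big(1-\epsilon^2(1-\theta)^2/4\big).$$
We have $0\le\varphi'\le\epsilon^2$ on $[-1,1]$, and $\varphi'\ge\epsilon^2/8$ on $[0,1/2]$.

Let $\theta_1=\min\{1/2,\epsilon^2/(64LH)\}$. By (18),
$$L\,l_L(\mu,\theta_1)\ge\varphi(0)+\epsilon^2\theta_1/8-4LH\theta_1^2\ge\varphi(0)+\epsilon^2\theta_1/16.$$
Since $K_L\ge0$, every maximiser $\theta$ satisfies $\varphi(\theta)\ge\varphi(0)+\epsilon^2\theta_1/16$. The bounds on $\varphi'$ then give $\theta\ge\theta_1/16$. ∎
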